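# Geometric optimization within any constant factor: lower bounds for sums of algebraic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigneron's approximation scheme maximizes a sum of $m$ non-negative algebraic functions of constant description complexity, in $d$ variables, by exploring an arrangement of size about $m^d$. We ask whether a crude approximation can be obtained with a smaller exponent. Assuming the Strong Exponential Time Hypothesis (SETH), we show that it cannot: for all fixed $d\ge2$, $C\ge1$ and $\eta>0$, no $C$-approximation algorithm runs in time $O(m^{d-\eta})$. Under the same hypothesis, no constant-factor approximation of the maximum overlap of two simple $n$-gons runs in time $O(n^{6-\eta})$ under rigid motions, or $O(n^{4-\eta})$ under translations. Neither can the largest axially symmetric subset of a simple $n$-gon be approximated within a constant factor in time $O(n^{4-\eta})$. These three exponents match known algorithms. The main tool is a probabilistically checkable proof for $k$-SAT that consists essentially of one point of $\mathbb R^d$, of which the verifier reads one linear form.

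## 1 Introduction

Suppose that we want to match two simple polygons $A$ and $B$ with $n$ vertices, by finding a rigid motion $\rho$ that makes the area $|A\cap\rho B|$ as large as possible. Vigneron [17] gave the first FPTAS for this problem. For a fixed relative error, it runs in time $n^{6+o(1)}$.

This algorithm is an instance of a general method. The objective is written as a sum of $m$ simple non-negative functions of $d$ parameters, and it is evaluated in each cell of an arrangement of their level sets. For the overlap problem, $m=O(n^2)$ and $d=3$. Allowing a larger error reduces the number of level sets, but does not change the exponent of $m$. So we ask: *if we are content with, say, one thousandth of the optimum, can we avoid the cost of the arrangement?*

There are reasons to hope so. If we allow an absolute error equal to a fixed fraction of the smaller area, the overlap problem can be solved in roughly cubic time ([8], with the bound corrected in [17]). Polynomial ratios also help. Splitting the terms into $m^a$ groups and maximizing each group separately gives an $O(m^a)$-approximation, and for $d\le4$ the exponent drops to about $d-(d-1)a$.

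Lower bounds for exact algorithms do not settle the question. In a typical reduction, a solution satisfies all of $r$ constraints, while a non-solution may satisfy $r-1$ of them. Such a reduction says nothing about a $2$-approximation.

### 1.1 Our results and comparison with previous work

We show that, assuming SETH, no constant ratio lowers the exponent below that of the arrangement. In the table, each lower bound holds under SETH for every constant ratio $C\ge 1$ and every $\eta>0$. The upper bounds are for a fixed relative error, and they ignore factors of the form $m^{\varepsilon'}$ or $n^{\varepsilon'}$ with $\varepsilon'>0$ arbitrarily small.

| Maximization problem | Time ruled out | Known upper bound |
|---|---|---|
| Sum of $m$ nice functions in $\mathbb R^d$, $d\ge2$ | $m^{d-\eta}$ | $m^d$ if $d\le4$, otherwise $m^{d+1}$ [17] |
| Overlap of simple polygons, translations | $n^{4-\eta}$ | $n^4$, exact [14] |
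| Overlap of simple polygons, rigid motions | $n^{6-\eta}$ | $n^6$ [17] |
| Overlap of unions of $n$ simplices in $\mathbb R^\delta$, $\delta\ge3$, rigid motions | $n^{\delta(\delta+1)-\eta}$ | $n^{\delta(\delta+1)+2}$ [17] |
| Axially symmetric subset of a simple polygon | $n^{4-\eta}$ | $n^4$ [17] |

The first line is proved in Section 3.6, the next three in Section 4.2, and the last in Section 4.3. Section 2.3 discusses the model of computation. We leave open what happens for ratios between constant and polynomial.

Our approach is the following. We reduce $k$-SAT with $\nu$ variables to instances of a problem with a constant number $r$ of linear forms on $\mathbb R^d$. Each form has a list of about $2^{\nu/d}$ allowed values. If the formula is satisfiable, then in one of the instances some point gives every form an allowed value. Otherwise, no *real* point does so for more than $\sigma r$ forms, where $\sigma>0$ is as small as we like.

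Thus one violated clause must be noticed by almost every form, although the value of a form holds only about a $1/d$ fraction of the assignment. To achieve this, we store the assignment in polynomials. We design each form so that its value reveals all these polynomials at a few algebraic numbers, and this suffices for an identity test. We also prove that any real point that satisfies more than $\sigma r$ forms comes from such polynomials.

The geometric reductions have to preserve the gap. In particular, we cannot pin down the motion with a large anchor, whose area would dominate the overlap. We use instead pieces of equal volume and very different shapes.

We know of no earlier lower bound for these problems that holds for all constant ratios. Gajentaan and Overmars [10] showed that finding three concurrent lines is 3SUM-hard, which covers ratios below $3/2$ for sums in the plane. Alman and Vassilevska Williams [4] have since refuted the 3SUM hypothesis, by an algorithm that does not affect SETH. Fischer [9] restored several geometric lower bounds under a hypothesis on arithmetic progressions.

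For the exact overlap of two $n$-gons under translation, Abrahamsen et al. [3] proved a cubic lower bound under the $k$-SUM hypothesis. Barequet and Har-Peled [5] and Künnemann and Nusser [13] gave lower bounds for polygon containment, up to cubic. The bounds in [13] extend to approximating the scale of a largest contained copy, which is a different objective from ours. Our combs descend from the gadgets in these three papers.

The idea of creating a gap by enumerating the messages of a Merlin–Arthur protocol is due to Abboud, Rubinstein, and Williams [2], who built on a protocol of Aaronson and Wigderson [1]. A multiparty version was developed by Karthik, Laekhanukit, and Manurangsi [12]. In these reductions the verifier may receive arbitrary functions of the parts of the assignment, whereas ours receives only a linear form. Chinese remaindering and algebraic numbers were used by Chen [7] and by Saha, Xu, and Ye [15] to reduce the dimension in SETH lower bounds. Their dimension still tends to infinity.

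## 2 Preliminary

We write $[k]=\{1,\dots,k\}$ and $\langle u,v\rangle=\sum_j u_jv_j$, also for vectors of complex numbers or polynomials. The unit vectors are denoted by $e_j$.

### 2.1 Nice functions

A *nice function* [17] is non-negative, agrees with a continuous algebraic function on a semialgebraic set, and is zero elsewhere. The set and the function have constant description complexity. We need only two examples on $\mathbb R^d$: the indicator function of a hyperplane, and the function $1/(1+u(x)^2)$ with $u$ affine.

### 2.2 Polynomial identities

We use the Schwartz–Zippel lemma.

**Lemma 1 ([16])** *Let $G$ be a nonzero complex polynomial of total degree at most $D$. If its variables are chosen independently, each one uniformly from some set of $s$ complex numbers, then $G$ vanishes with probability at most $D/s$.*

### 2.3 Models of computation

SETH [11] states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$. We assume it for bounded-error randomized algorithms on a word RAM.

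Our reductions are deterministic, and they produce rational coordinates with logarithmically many bits. The lower bounds still hold if the running time has an extra factor polynomial in this bit length. They also apply to the real RAM, which is the model of the upper bounds in [14, 17], if SETH is assumed for that machine.

A *$C$-approximation* of a supremum $F$ is a number in $[F/C,F]$. An algorithm that returns a point or a motion, with polylogarithmic bit length in the word RAM, yields such a number after one evaluation of the objective. The cost of this evaluation does not affect our bounds.

## 3 Hardness of approximating a sum of algebraic functions

We state a gap theorem in Section 3.1, prove it in Sections 3.2 to 3.5, and apply it to nice functions in Section 3.6.

### 3.1 Linear forms and sumsets

Fix vectors $\lambda_1,\dots,\lambda_r\in\mathbb Z^d$, which we call *forms*, and numbers $\sigma\in(0,1)$ and $\kappa\in(0,1/2)$. An *instance of size $N$* consists of two sets $S_i,T_i$ for each $i\in[r]$. Each set contains at most $\sqrt N$ integers from $[-N,N]$, and the sums $s+t$ with $(s,t)\in S_i\times T_i$ are pairwise distinct.

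A point $\xi\in\mathbb R^d$ *satisfies* $i$ if $\langle\lambda_i,\xi\rangle$ is within distance $\kappa$ of $S_i+T_i$. The instance is

- *positive* if some $\xi\in[-N,N]^d$ has $\langle\lambda_i,\xi\rangle\in S_i+T_i$ for all $i$;
- *negative* if no point of $\mathbb R^d$ satisfies more than $\sigma r$ indices.

Not every form can be realized by a rigid motion gadget, so we need some control over the forms. We call a map $\Lambda:\mathbb R^d\to\mathbb R^d$ *admissible* if its coordinates are homogeneous integer polynomials of the same degree $g\ge1$, and $\Lambda(e_j)=e_j$ for all $j$. The identity is admissible.

**Theorem 2** *Fix integers $d\ge2$ and $k\ge1$, an admissible map $\Lambda$, and rationals $\gamma,\sigma\in(0,1)$. There exist $\kappa\in(0,1/2)$ and pairwise non-proportional vectors $\mu_1,\dots,\mu_r$ with positive integer coordinates, such that the forms $\lambda_i=\Lambda(\mu_i)$ have the following properties.*

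*(a) Every proper linear subspace of $\mathbb R^d$ contains $\lambda_i$ for at most $\sigma r$ indices $i$.*

*(b) Given a $k$-CNF formula with $\nu$ variables, we can construct $\nu^{O(1)}$ instances of size $N=\Theta(2^{(1+\gamma)\nu/d})$ in time $N\nu^{O(1)}$. If the formula is satisfiable, one of them is positive. Otherwise, all of them are negative.*

Since a single form lies in a proper subspace, (a) implies $\sigma r\ge1$. We will use the theorem through the following consequence.

**Corollary 3** *Fix $d,\Lambda,\sigma$ as above, and a rational $\eta\in(0,1)$. Suppose that for each system of forms given by Theorem 2, positive and negative instances can be told apart in time $N^{d-\eta}\log^{O(1)}N$. Then SETH fails.*

**Proof:** Take $\gamma=\eta/(2d)$, so that $(1+\gamma)(d-\eta)\le d-\eta/2$. For every $k$, we can solve $k$-SAT in time $2^{(1-\eta/(2d))\nu}\nu^{O(1)}$ by testing all the instances. If the test is randomized, we repeat it $O(\log\nu)$ times. $\square$

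### 3.2 The forms

We now prove Theorem 2. Let $c=gdk$. We choose an integer $h\ge2$, and then an integer $K$, large enough that

$$\Big(1+\frac{(d+1)c}{h-1}\Big)\Big(1+\frac{(d+1)ch}{K}\Big)<1+\frac\gamma3.\tag{1}$$

Let $H$ be a power of two, sufficiently large in terms of all previous constants. We set

$$q=H^{h-1},\qquad E=K+(d+1)ch.$$

Until the end of Section 3.5, bounds on degrees and coefficients written with $O(\cdot)$ or $\Theta(\cdot)$ have implied constants independent of $H$ and $\nu$.

Split $\{0,\dots,dkH-1\}$ into $dk$ sets $I_{jl}$ of size $H$, where $j\in[d]$ and $l\in[k]$. Let $\mathcal E_{jl}$ be the set of the $H^h$ polynomials

$$X^h+2(a_{h-1}X^{h-1}+\dots+a_1X)+4a_0+2$$

with integers $0\le a_1,\dots,a_{h-1}<H$ and $a_0\in I_{jl}$. They are irreducible by Eisenstein's criterion, and the sets $\mathcal E_{jl}$ are disjoint. So no two of these polynomials share a root. We fix one complex root of each.

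A *query* is an array $\pi=(\pi_{jl})$ with $\pi_{jl}\in\mathcal E_{jl}$. There will be one form per query, so $r=H^{hdk}$. We denote by $\omega_\pi=(\omega_{jl})$ the array of the chosen roots. Let

$$\Pi_j=\prod_{l}\pi_{jl},\qquad \Pi=\prod_j\Pi_j,\qquad M_\pi=\Big(\frac{\Pi}{\Pi_1},\dots,\frac{\Pi}{\Pi_d}\Big),\qquad L_\pi=\Lambda(M_\pi).$$

The polynomial $\Pi$ and the coordinates of $L_\pi$ have degree at most $ch$, and integer coefficients of size $O(H^c)$. At $\omega_{jl}$, the only nonzero coordinate of $M_\pi$ is the $j$th. As $\Lambda$ is admissible, it follows that

$$L_\pi(\omega_{jl})=\theta_{jl}\,e_j\quad\text{for some }\theta_{jl}\ne0.\tag{2}$$

**Lemma 4** *For any $\zeta\in\mathbb C$ and any nonzero $v\in\mathbb C^d$, at most $\sigma r$ queries have $\langle L_\pi(\zeta),v\rangle=0$.*

**Proof:** We have $\langle L_\pi(\zeta),v\rangle=G\big((\pi_{jl}(\zeta))_{j,l}\big)$ for a polynomial $G$ of degree at most $c$ that does not depend on $\pi$. Setting variable $(j,1)$ to $0$ and all other variables to $1$ gives $G$ the value $v_j$. So $G$ is nonzero.

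Fix all the coefficients of the polynomials $\pi_{jl}$ except the constant ones. Then each $\pi_{jl}(\zeta)$ ranges independently over $H$ distinct values. By Lemma 1, the fraction of queries in question is at most $c/H\le\sigma$. $\square$

We choose an integer $\beta=\Theta(qH^c)$, and then an integer $b=\Theta(qH^{(d+1)c})$, each with a sufficiently large implied constant. By (1), for large $H$,

$$b^E\le q^{K(1+\gamma/3)}.\tag{3}$$

We define $\mu_\pi=M_\pi(b)$, and thus $\lambda_\pi=L_\pi(b)$. Property (a) is Lemma 4 with $\zeta=b$.

The coordinates of $\mu_\pi$ are positive. Suppose that $\mu_\pi$ and $\mu_{\pi'}$ are proportional. Then for each $j$, the polynomial $\Pi_1\Pi'_j-\Pi'_1\Pi_j$ vanishes at $b$. Its coefficients are integers smaller than $b$ in absolute value, so it is zero. Unique factorization gives $\pi=\pi'$.

Finally, we choose $\kappa\in(0,1/2)$ so that $(d+1)\kappa|\Delta|<1$ for every determinant $\Delta$ of $d$ of the forms.

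### 3.3 Encoding a formula

We may assume that the formula has at most $(2\nu)^k$ clauses, each one a list of exactly $k$ literals, possibly repeated. After adding a bounded number of unused variables, we have $\nu=dKp\log_2q$ for an even integer $p$.

We group the variables into *words* of $\log_2q$ bits. An assignment is then an array of integers $u_{jia}\in[0,q)$, where $j\in[d]$, $0\le i<p$, and $a\in[K]$. Its *encoding* is the array $x=(x_{ji})$ of the polynomials of degree less than $K$ such that

$$x_{ji}(a)=K!\,u_{jia}\qquad\text{for all }a\in[K].$$

By Lagrange's formula, their coefficients are integers of size $O(q)$.

Consider the $l$th literal of a clause $\Gamma$. We let $\varphi_{\Gamma l}(Y)=\prod_u(Y-K!\,u)^2$, where $u$ ranges over the $q/2$ values of its word that make this literal true. We also let $\chi_a(Y)=\prod_{a'\in[K]\setminus\{a\}}(Y-a')^2$. For any array $x=(x_{ji})$ of real polynomials, we define a polynomial in $dk$ variables $Y_{jl}$ by

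$$Q_x=\sum_\Gamma\ \prod_{l=1}^k\ \chi_a(Y_{jl})\,\varphi_{\Gamma l}\big(x_{ji}(Y_{jl})\big).\tag{4}$$

In each factor, $(j,i,a)$ is the index of the word that contains the $l$th literal of $\Gamma$.

**Lemma 5** *If $x$ encodes a satisfying assignment, then $Q_x$ vanishes on the grid $[K]^{dk}$. If the formula is unsatisfiable, then there is no array $x$ of real polynomials for which $Q_x$ vanishes on this grid.*

**Proof:** All the terms of (4) are non-negative. At a grid point, the term of $\Gamma$ is zero unless $Y_{jl}=a$ in each of its $k$ factors. Such grid points exist, because the factors use distinct variables. At these points, the term is a positive multiple of $\prod_l\varphi_{\Gamma l}(x_{ji}(a))$.

Hence $Q_x$ vanishes on the grid if and only if every clause has a literal with $\varphi_{\Gamma l}(x_{ji}(a))=0$. This holds for the encoding of a satisfying assignment. Conversely, suppose that it holds. Give word $(j,i,a)$ the value $x_{ji}(a)/K!$ if this is an integer in $[0,q)$, and the value $0$ otherwise. This assignment satisfies every clause. $\square$

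If the polynomials $x_{ji}$ have degree less than $E$, then $Q_x$ has degree at most $D=k(2K+qE)=O(q)$. If $x$ is an encoding, the coefficients of $Q_x$ are integers of absolute value at most $C_H\nu^k$, where $C_H$ does not depend on the formula.

We call *claim* any integer polynomial $Q$ in the variables $Y_{jl}$ that obeys these two bounds and vanishes on the grid. The number of claims is polynomial in $\nu$, and we can list them in polynomial time. We build one instance per claim.

### 3.4 The instance of a claim

Fix a claim $Q$ and a query $\pi$. A *view* is a vector $z=(z_0,\dots,z_{p-1})$ of integer polynomials. Its *code* is the integer

$$[z]=\sum_{i}z_i(b)\,b^{Ei}.$$

The code is injective on the views whose polynomials have degree less than $E$ and coefficients less than $b/2$ in absolute value. On these views, $|[z]|<b^{Ep}$.

In the right-hand side of (4), replace each $x_{ji}(Y_{jl})$ with $z_i(\omega_{jl})/\theta_{jl}$, and each remaining $Y_{jl}$ with $\omega_{jl}$. We say that $\pi$ *accepts* $z$ if the result equals $Q(\omega_\pi)$. This condition depends only on the residues of the $z_i$ modulo $\Pi$. It can be tested in polynomial time by computing in a fixed number field.

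Write $x_i=(x_{1i},\dots,x_{di})$. By (2), for any array $x$ of polynomials,

$$\text{if } z_i=\langle L_\pi,x_i\rangle\text{ for all }i,\text{ then }\pi\text{ accepts }z\iff Q_x(\omega_\pi)=Q(\omega_\pi).\tag{5}$$

We now write a set of accepted codes as a sumset. Let $\mathcal B(s)$ be the set of integer polynomials of degree less than $K+ch$ with coefficients in $[-s,s]$. Let $W$ be the set of multiples of $\Pi$ in $\mathcal B(2\beta)$. Let $\mathcal R\subset\mathcal B(\beta)$ contain one element of each residue class modulo $\Pi$ that meets $\mathcal B(\beta)$. The sums of an element of $\mathcal R$ and an element of $W$ are pairwise distinct. They lie in $\mathcal B(3\beta)$, and they cover $\mathcal B(\beta)$. We define

$$S_\pi=\big\{[y+w]\ :\ y\in\mathcal R^p\text{ is accepted by }\pi,\ \ w\in W^{p/2}\times\{0\}^{p/2}\big\},$$

$$T_\pi=\big\{[w]\ :\ w\in\{0\}^{p/2}\times W^{p/2}\big\}.$$

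As $b>6\beta$, the sums $s+t$ with $(s,t)\in S_\pi\times T_\pi$ are pairwise distinct. Each of them is the code of an accepted view in $\mathcal B(3\beta)^p$. Conversely, the code of every accepted view in $\mathcal B(\beta)^p$ is one of these sums.

It remains to bound the sizes. We have $|\mathcal R|\,|W|\le|\mathcal B(3\beta)|\le b^E$. By our choice of $\beta$, the set $W$ contains $\Pi u$ for every integer polynomial $u$ of degree less than $K$ with coefficients in $[0,q)$. So $|W|\ge q^K$, and (3) gives $|\mathcal R|\le q^{K\gamma/3}$.

Let $N_0=q^{Kp}=2^{\nu/d}$ and $N=\lceil N_0^{1+\gamma}\rceil$. Then $b^{Ep}\le N$, and

$$|S_\pi|,\ |T_\pi|\ \le\ |\mathcal R|^p\,|W|^{p/2}\ \le\ N_0^{\gamma/3}\,N_0^{(1+\gamma/3)/2}\ \le\ \sqrt N.$$

So we have an instance of size $N$. Enumeration constructs it in time $N\nu^{O(1)}$.

### 3.5 Correctness

First suppose that the formula is satisfiable. Let $x$ encode a satisfying assignment. By Lemma 5, $Q=Q_x$ is a claim. Let $\xi_j$ be the code of $(x_{j0},\dots,x_{j,p-1})$, so that $\xi\in[-N,N]^d$.

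For any query $\pi$, the view $z$ given by $z_i=\langle L_\pi,x_i\rangle$ lies in $\mathcal B(\beta)^p$, by our choice of $\beta$. It is accepted by (5). Hence $\langle\lambda_\pi,\xi\rangle=[z]\in S_\pi+T_\pi$, and the instance of $Q$ is positive.

For the other direction, we must deal with arbitrary real points.

**Lemma 6** *Fix a claim. Suppose that a point $\xi\in\mathbb R^d$ satisfies a set $J$ of more than $\sigma r$ queries. Then there is an array $x$ of rational polynomials of degree less than $E$ such that $Q_x(\omega_\pi)=Q(\omega_\pi)$ for all $\pi\in J$.*

**Proof:** For each $\pi\in J$, there is an accepted view $z^\pi\in\mathcal B(3\beta)^p$ with $|\langle\lambda_\pi,\xi\rangle-[z^\pi]|\le\kappa$.

Take any $d+1$ queries in $J$, and consider the integer matrix with rows $(\lambda_\pi,[z^\pi])$. Subtracting a combination of the first $d$ columns makes all the entries of the last column at most $\kappa$ in absolute value. By our choice of $\kappa$, the determinant has absolute value less than $1$. So it is zero.

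Let $y_i\in\mathbb Z[X]$ be the determinant of the matrix with rows $(L_\pi,z_i^\pi)$, for the same $d+1$ queries. By linearity in the last column, the previous determinant equals $[y]$. Each $y_i$ has degree less than $E$ and coefficients of size $O(\beta H^{dc})$, which is less than $b/2$ by our choice of $b$. As $[y]=0$, every $y_i$ is the zero polynomial.

By property (a), $J$ contains $d$ queries whose forms are linearly independent. Their vectors $L_\pi$ are then independent over $\mathbb Q(X)$. So for each $i$ there is a unique $x_i\in\mathbb Q(X)^d$ such that

$$\langle L_\pi,x_i\rangle=z_i^\pi\tag{6}$$

for these $d$ queries. Since all the determinants above vanish, (6) holds for every $\pi\in J$.

Suppose that a coordinate of some $x_i$ has a pole $\zeta\in\mathbb C$. Let $e\ge1$ be the highest order of this pole among the coordinates of $x_i$. Let $v\neq0$ be the value of $(X-\zeta)^ex_i$ at $\zeta$. Multiplying (6) by $(X-\zeta)^e$ and evaluating at $\zeta$ gives $\langle L_\pi(\zeta),v\rangle=0$ for all $\pi\in J$. This contradicts Lemma 4.

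So all the $x_{ji}$ are polynomials. By Cramer's rule, their degrees are less than $K+dch\le E$. We conclude by (5). $\square$

Now suppose that the formula is unsatisfiable, and that the instance of some claim $Q$ is not negative. Take $J$ and $x$ from Lemma 6. As $Q$ vanishes on the grid, Lemma 5 shows that $Q_x-Q$ is a nonzero polynomial. Its degree is at most $D$.

For a random query, the coordinates of $\omega_\pi$ are independent, and each is uniform on $H^h$ distinct numbers. By Lemma 1,

$$\frac{|J|}{r}\le\frac{D}{H^h}=O\Big(\frac1H\Big).$$

For large $H$ this is at most $\sigma$, a contradiction. This completes the proof of Theorem 2.

### 3.6 Maximizing a sum of nice functions

From now on, $N$ tends to infinity, and implied constants may depend on the forms.

**Theorem 7** *Assume SETH. Let $d\ge2$, $C\ge1$ and $\eta>0$ be constants. No algorithm computes a $C$-approximation of the supremum of a sum of $m$ bounded nice functions on $\mathbb R^d$ in time $O(m^{d-\eta})$. This holds even if the terms are the indicator functions of distinct hyperplanes. It also holds if each term is $1/(1+u(x)^2)$ for some affine function $u$.*

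**Proof:** Let $\Lambda$ be the identity and let $\sigma<1/(2C)$. Given an instance, we take the hyperplane $\langle\lambda_i,x\rangle=z$ for each $i$ and each $z\in S_i+T_i$. There are $m\le rN$ such hyperplanes. They are distinct, as the forms are pairwise non-proportional. If the instance is positive, some point lies on $r$ of them. If it is negative, no point lies on more than $\sigma r$.

For the second statement, we use $u(x)=N(\langle\lambda_i,x\rangle-z)$. The terms of index $i$ add up to at most $1+O(1/N)$ at a point that satisfies $i$, and to $O(1/N)$ at any other point. So the supremum is at least $r$ for a positive instance, and at most $\sigma r+o(1)\le2\sigma r$ for a negative one.

In both cases a $C$-approximation tells positive and negative instances apart, and Corollary 3 applies. $\square$

## 4 Geometric applications

We first describe the pieces from which our shapes are built (Section 4.1). We then consider the maximum overlap problem (Section 4.2) and the largest axially symmetric subset (Section 4.3).

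### 4.1 Teeth and combs

Let $\delta\ge2$ be the dimension of the shapes. For $i\in[r]$ we set

$$\ell_i=N^{10i},\qquad w_i=\ell_i^{\,1-\delta},\qquad \ell=\ell_r,\qquad R=\ell^{\,\delta+2}.$$

A *tooth of type $i$* is a parallelepiped of volume $1$ and diameter $O(\ell_i)$ that lies in a slab of width $O(w_i)$. Its *normal* is the line orthogonal to this slab. We say that a pair of teeth is *heavy* if their intersection has volume at least $N^{-2}$.

Each of our shapes has $O(\sqrt N)$ teeth. So when we intersect two shapes, the pairs that are not heavy contribute $O(1/N)$ in total, and each heavy pair contributes at most $1$.

**Lemma 8** *The two teeth of a heavy pair have the same type $i$, and their normals make an angle $O(N^2w_i/\ell_i)$.*

**Proof:** If the types are $i<j$, the intersection has diameter $O(\ell_i)$ and lies in a slab of width $O(w_j)$. Its volume is $O(w_j\ell_i^{\delta-1})=O(w_j/w_i)=O(N^{-10})$, so the pair is not heavy.

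If both types are $i$ and the normals make an angle $\phi\in(0,\pi/2]$, the volume is

$$O\big(w_i^2\,\ell_i^{\delta-2}/\sin\phi\big)=O\big(w_i/(\ell_i\sin\phi)\big).$$

The bound on $\phi$ follows. $\square$

In the plane, we turn our shapes into simple polygons as follows. We add segments that join the teeth into a simply connected set, and we take its Minkowski sum with a square of side $N^{-a}$, for a large constant $a$. All coordinates are rationals with $O(\log N)$ bits, so features that do not touch are at distance at least $N^{-O(1)}$. The result is therefore a simple polygon with $O(\sqrt N)$ vertices, which can be computed in time $N\log^{O(1)}N$. The added area is $o(1)$, so every overlap changes by $o(1)$. We call this operation *thickening*.

### 4.2 Maximizing the overlap of two polyhedra

As in [17], a polyhedron is given as a union of interior-disjoint simplices. It need not be connected.

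**Theorem 9** *Assume SETH. Let $\delta\ge2$, $C\ge1$ and $\eta>0$ be constants. Let $\mathcal G$ be the group of translations of $\mathbb R^\delta$, with $d=\delta$, or the group of rigid motions, with $d=\delta(\delta+1)/2$. No algorithm computes a $C$-approximation of $\max_{\rho\in\mathcal G}|A\cap\rho B|$ in time $O(n^{2d-\eta})$ for polyhedra $A,B$ with at most $n$ simplices. When $\delta=2$, this holds even for simple polygons with at most $n$ vertices.*

We take $\sigma<1/(2C(\delta+2))$. The proof begins by realizing the forms as infinitesimal motions. We identify each $\xi\in\mathbb R^d$ with a pair $(\Omega,v)$, where $\Omega$ is a skew-symmetric matrix and $v\in\mathbb R^\delta$. We then find distinct rational points $P_i$ and nonzero integer vectors $n_i$ such that

$$\langle n_i,\ \Omega P_i+v\rangle=\langle\lambda_i,\xi\rangle\qquad\text{for all }\xi.\tag{7}$$

**Translations.** We let $\Lambda$ be the identity, and we take $\Omega=0$, $v=\xi$, $n_i=\lambda_i$ and $P_i=ie_1$.

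**Rigid motions.** We index the coordinates of $\mathbb R^d$ by the pairs $0\le a<b\le\delta$. We set $v_b=\xi_{0b}$, and $\Omega_{ba}=-\Omega_{ab}=\xi_{ab}$ for $a\ge1$. For $\mu\in\mathbb R^d$ and $0\le a,b\le\delta$, let

$$p_a=\sum_{b'>a}\mu_{ab'},\qquad u_b=\sum_{a'<b}\mu_{a'b}.$$

We define $\Lambda(\mu)_{ab}=p_au_b-p_bu_a$ for $a<b$. If $\mu$ is the unit vector of the pair $(a,b)$, then $p=e_a$ and $u=e_b$, and thus $\Lambda(\mu)=\mu$. So $\Lambda$ is admissible.

For $\mu=\mu_i$, we have $p_0>0$ and $u_0=0$. Let $n_i=p_0(u_1,\dots,u_\delta)$, and let $g_i$ be the line through $(p_1,\dots,p_\delta)/p_0$ with direction $n_i$. As $\langle n_i,\Omega n_i\rangle=0$, every point $P\in g_i$ satisfies

$$\langle n_i,\Omega P+v\rangle=\sum_{a,b\ge1}u_b\,\Omega_{ba}\,p_a+p_0\sum_{b\ge1}u_bv_b=\sum_{a<b}(p_au_b-p_bu_a)\,\xi_{ab}.$$

So (7) holds for any choice of $P_i\in g_i$. We choose rational points $P_i\in g_i$ one at a time, avoiding every affine subspace that is spanned by earlier points and does not contain $g_i$. In particular, the points are distinct.

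**Lemma 10** *In the case of rigid motions, every hyperplane contains at most $\sigma r+\delta$ of the points $P_i$.*

**Proof:** Consider the points in the hyperplane, in order. At most $\delta$ of them lie outside the affine hull of their predecessors. For each of the others, this hull contains $g_i$, so $n_i$ is parallel to the hyperplane. The coordinates of $n_i$ are the coordinates $(0,b)$ of $\lambda_i$. Hence these forms $\lambda_i$ lie in a proper subspace, and Theorem 2(a) applies. $\square$

**The shapes.** Let $F_i$ be a rational matrix with determinant $\pm1$ and first row $n_i$. Let $h_i(y)=\langle n_i,y-RP_i\rangle$. For an integer $s$, we define a tooth of type $i$ by

$$K_i(s)=RP_i+F_i^{-1}\Big(\big[s-\tfrac{w_i}2,\,s+\tfrac{w_i}2\big]\times\big[-\tfrac{\ell_i}2,\,\tfrac{\ell_i}2\big]^{\delta-1}\Big).$$

Given an instance, we form the *combs*

$$A_i=\bigcup_{s\in S_i}K_i(s),\qquad B_i=\bigcup_{t\in T_i}K_i(-t),$$

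and we let $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$. The combs $A_i$ and $B_i$ lie within distance $O(\ell_i)$ of $RP_i$. The teeth of each shape are disjoint, and each shape has $n=O(\sqrt N)$ simplices.

When $\delta=2$, we join the centers of the teeth of each comb by a segment. We fix a direction along which the combs have disjoint projections. Along this direction, we join an extreme vertex of each comb to a common segment far away. Then we thicken.

For a motion $\rho(y)=My+v$ and a point $y\in B_i$, we have

$$\rho(y)-y=R(M-I)P_i+v+O(\ell\,\|M-I\|).\tag{8}$$

**Positive instances.** Let $\xi=(\Omega,v)\in[-N,N]^d$ be such that $\langle\lambda_i,\xi\rangle=s_i+t_i$ for all $i$, where $s_i\in S_i$ and $t_i\in T_i$. We take $M=\exp(\Omega/R)$. Then $\|M-I\|=O(N/R)$ and $R(M-I)=\Omega+O(N^2/R)$.

By (8), $\rho$ moves each point of $B_i$ by the vector $\Omega P_i+v$, up to an error $O(N\ell/R)=o(w_r)$. By (7), the first coordinate of $F_i(\Omega P_i+v)$ is $s_i+t_i$. Its other coordinates are $O(N)=o(\ell_i)$. So all but an $o(1)$ fraction of $\rho K_i(-t_i)$ lies in $K_i(s_i)$. It follows that $|A\cap\rho B|\ge r-o(1)$.

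**Negative instances.** Let $\rho(y)=My+v$ be an arbitrary element of $\mathcal G$. We first need the following lemma.

**Lemma 11** *For each $i$, at most one pair $\big(K_i(s),\rho K_i(-t)\big)$ with $(s,t)\in S_i\times T_i$ is heavy.*

**Proof:** Suppose that one such pair is heavy. By Lemma 8, $M^{\top}n_i=\epsilon n_i+O(N^2w_i/\ell_i)$ for some $\epsilon=\pm1$. So for all $y,y'\in B_i$,

$$h_i(\rho y)-h_i(\rho y')=\epsilon\,\big(h_i(y)-h_i(y')\big)+O(N^2w_i).$$

If $(s,t)$ and $(s',t')$ both give heavy pairs, we obtain $s-s'=\epsilon(t'-t)+o(1)$. These numbers are integers, so either $s+t=s'+t'$ or $s+t'=s'+t$. As the sums are distinct, both cases give $s=s'$ and $t=t'$. $\square$

Let $J$ be the set of types that have a heavy pair. By Lemmas 8 and 11, $|A\cap\rho B|\le|J|+o(1)$. Suppose for a contradiction that $|J|>\sigma r+\delta$.

We claim that $\|M-I\|=O(\ell/R)$. For translations, $M=I$. For rigid motions and $i\in J$, the motion $\rho$ takes a point of $B_i$ into $A_i$, so it moves $RP_i$ by $O(\ell)$. Thus the affine map $P\mapsto R(M-I)P+v$ has size $O(\ell)$ at these points $P_i$. By Lemma 10, they affinely span $\mathbb R^\delta$. They belong to a fixed finite set, so the linear part of the map has norm $O(\ell)$. This proves the claim.

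Let $\Omega=R(M-M^\top)/2$ and $\xi=(\Omega,v)$. As $M$ is orthogonal,

$$(M-I)+(M-I)^\top=-(M-I)^\top(M-I),$$

and so $R(M-I)=\Omega+O(\ell^2/R)$. For $i\in J$, take a point $y\in K_i(-t)$ with $\rho y\in K_i(s)$, where $(s,t)$ gives the heavy pair. By (7) and (8),

$$\langle\lambda_i,\xi\rangle=h_i(\rho y)-h_i(y)+O(\ell^2/R)=s+t+o(1).$$

So $\xi$ satisfies every index in $J$, which is impossible in a negative instance.

The maximum overlap is therefore at most $\sigma r+\delta+o(1)\le(\delta+2)\sigma r$ for a negative instance. It is at least $r/2$ for a positive one. By our choice of $\sigma$, a $C$-approximation tells the two cases apart. As $n^{2d-\eta}=O(N^{d-\eta/2})$, Corollary 3 completes the proof of Theorem 9.

### 4.3 Largest axially symmetric subset

The area of a largest axially symmetric subset of a polygon $A$ is the maximum of $|A\cap\rho A|$ over all reflections $\rho$ [6]. The combs of Section 4.2 are of no use here, since each of them can have an axis of symmetry that contributes its whole area. We avoid this by slanting the teeth and moving them far apart.

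**Theorem 12** *Assume SETH. Let $C\ge1$ and $\eta>0$ be constants. No algorithm computes a $C$-approximation of the area of a largest axially symmetric subset of a simple polygon with $n$ vertices in time $O(n^{4-\eta})$.*

**Proof:** Let $d=\delta=2$, let $\Lambda$ be the identity, and let $\sigma<1/(4C)$. Write $\lambda_i=(1,p_i)/c_i$, where $0<c_i\le1$. The rationals $p_i$ are distinct, as the forms are pairwise non-proportional. Let $U=N\ell$, and recall that $R=\ell^4$. To each $\xi\in\mathbb R^2$ we associate the line

$$y=\frac U2\Big(\xi_1+\frac{\xi_2\,x}{R}\Big).\tag{9}$$

Its height at $x=Rp_i$ is $Uc_i\langle\lambda_i,\xi\rangle/2$.

Given an instance, we place the following teeth of type $i$.

- For each $s\in S_i$, an *upper* tooth. It is the rectangle with center $\big(Rp_i,\ U(c_is+2N)\big)$ and side vectors $\ell_i(1,1)$ and $\frac{w_i}{2}(1,-1)$.
- For each $t\in T_i$, a *lower* tooth. It has center $\big(Rp_i,\ U(c_it-2N)\big)$ and side vectors $\ell_i(1,-1)$ and $\frac{w_i}2(1,1)$.

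The midpoint of these two centers is

$$m_i(s,t)=\big(Rp_i,\ Uc_i(s+t)/2\big).$$

Any two centers are at distance $\Omega(U)$, so the teeth are disjoint. We join the teeth of each type by a vertical segment that crosses the $x$-axis, and we join these segments along the $x$-axis. Thickening gives a simple polygon $A$ with $n=O(\sqrt N)$ vertices.

Suppose that the instance is positive, with $\langle\lambda_i,\xi\rangle=s_i+t_i$ for all $i$. Let $\rho$ be the reflection in the line (9). This line passes through each point $m_i(s_i,t_i)$, and its slope is $O(UN/R)$.

The reflection in the horizontal line through $m_i(s_i,t_i)$ exchanges the teeth of $s_i$ and $t_i$. It differs from $\rho$ by a rotation of angle $O(UN/R)$ about this point. Both teeth are within distance $O(UN)$ of the point, so the rotation moves them by $O(U^2N^2/R)=o(w_r)$. Hence $|A\cap\rho A|\ge2r-o(1)$.

Now suppose that the instance is negative, and let $\rho$ be any reflection. Consider an ordered pair of teeth $K,K'$, with centers $o,o'$, such that $(K,\rho K')$ is heavy. By Lemma 8, the two teeth have the same type $i$, and the normals of $K$ and $\rho K'$ make an angle $o(1)$. Moreover, $\rho(o')=o+O(\ell)$. We distinguish two cases.

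*Case $K=K'$.* The reflection almost preserves the normal of $K$, so its axis has slope $\pm1+o(1)$. The axis passes within distance $O(\ell)$ of $o$. A segment between two centers has length $\Omega(U)$, and it is either vertical or has slope $o(1)$. So at most one center is this close to the axis, and there is at most one pair of this kind.

*Case $K\ne K'$.* The vector $o-o'$ is vertical and has length $\Omega(U)$. So the vector $\rho(o')-o'=o-o'+O(\ell)$, which is orthogonal to the axis, is almost vertical. The axis therefore has slope $o(1)$, and it is the line (9) for some $\xi\in\mathbb R^2$.

Such a reflection almost exchanges the two diagonal directions. So one of the two teeth is an upper tooth, for some $s\in S_i$, and the other is a lower tooth, for some $t\in T_i$. The midpoint of $o'$ and $\rho(o')$ lies on the axis, within distance $O(\ell)$ of $m_i(s,t)$. It follows that

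$$\langle\lambda_i,\xi\rangle=s+t+O(1/N).$$

Thus $\xi$ satisfies $i$. It also determines $s+t$, and hence $(s,t)$. So there are at most $2\sigma r$ ordered pairs of this kind.

In total, $|A\cap\rho A|\le2\sigma r+1+o(1)\le4\sigma r$ for a negative instance, while the optimum is at least $r$ for a positive one. A $C$-approximation tells the two cases apart. As $n^{4-\eta}=O(N^{2-\eta/2})$, we conclude by Corollary 3. $\square$
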